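\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cms}{\textnormal{\textsc{cms}}}
\newcommand{\csp}{\textnormal{\textsc{csp}}}
\newcommand{\clique}{\textnormal{\textsc{clique}}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of the Treewidth Characterization of\\
Winner Determination in Conditional Approval Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional Minisum rule (\cms) decides several issues at once from
approval ballots that may contain dependencies. Markakis and Papasotiropoulos
characterized its tractable cases. Suppose that every voter conditions each
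issue on at most a constant number of others, and that the (extended) global
dependency graph comes from a recursively enumerable class. Assuming
FPT $\neq$ W[1], winners can then be computed in polynomial time if and only if
the class has bounded treewidth. Their proof of necessity invokes a theorem on
constraint satisfaction that rests on the Excluded Grid Theorem. We give a
short direct proof, in which necessity uses only Menger's theorem and the
W[1]-hardness of \clique. Two rounds of disjoint paths in a well-linked set
connect all pairs of $p$ terminals with congestion $2p$. This congestion is
harmless once each vertex of the \clique\ instance is written with $p$ digits.
\end{abstract}

\section{Introduction}

Collective decisions often concern several issues that cannot be judged
separately. A member of a department may favor buying an instrument only if a
technician is hired to run it, and an ordinary approval ballot gives her no way
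to say so. The conditional approval ballots of \citet{BL16} allow such
statements. The associated Conditional Minisum rule (\cms) selects an outcome
with the fewest disagreements, and computing one is NP-hard.

Which patterns of dependencies keep the rule tractable? The main result of
\citet{MP22} answers this in terms of a graph that collects the dependencies of
all voters. For a recursively enumerable class of such graphs and ballots of
constant in-degree, bounded treewidth is sufficient and, unless FPT $=$ W[1],
necessary. Sufficiency is dynamic programming. For necessity, they translate
binary constraint satisfaction problems (\csp s) into elections and apply the
hardness results of \citet{GSS01} and \citet{Gro07}. These in turn depend on the
Excluded Grid Theorem of \citet{RS86}. A complete proof along these lines is
therefore long, and nearly all of it lies outside the paper.

\paragraph{Contribution.}
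We prove the same characterization (Corollary~\ref{cor:main}), under the same
assumptions, by a direct reduction from \clique. The argument has three short
steps, each proved in full in Section~\ref{sec:hard}.
\begin{enumerate}
\item[(a.)] A graph of large treewidth has a large well-linked set. This is
standard.
\item[(b.)] A well-linked set of size $p(p+1)$ yields $p$ terminals and a walk
from every terminal to every terminal, with each vertex on at most $2p$ walks.
\item[(c.)] To look for a $k$-clique in an $n$-vertex graph, we take
$p=\binom k2$ and write vertices with $p$ digits in base about $n^{1/p}$. Each
terminal tests one pair of the clique, and each walk carries two digits. An
issue then stores at most $4p$ digits, so it has at most $16^p n^4$ alternatives.
\end{enumerate}
A minor model must keep its paths apart, and achieving this is what makes grid
theorems difficult. Our walks may cross freely, and step (b.) is just a count
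of how many linkages were used.

\paragraph{Related Work.}
The closest work is that of \citet{Lan26}, who proves W[1]-hardness of
homomorphism problems for recursively enumerable hypergraph classes of unbounded
submodular width. His theorem is more general than the hardness needed here.
His reduction also writes vertices as strings of digits to absorb congestion,
and we claim no novelty for that device. He routes the digits through clique
embeddings, which he derives from a result of \citet{Mar13} on highly connected
cliques in hypergraphs. For graphs, step (b.) replaces both the embeddings and
the result behind them.

Two other known approaches avoid grid minors. \citet{RW12} construct grid-like
minors, which can serve in their place. That construction uses, besides Menger's
theorem, the duality between treewidth and brambles, a path meeting all elements
of a bramble, the density bound for clique minors, and the Lov\'asz Local Lemma.
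\citet{Mar10} proves a lower bound for binary \csp s on graphs of large
treewidth, with a simplified proof by \citet{CDNW24}. Both use approximate
duality for multicommodity flows, and both assume the Exponential Time
Hypothesis (ETH) instead of FPT $\neq$ W[1].

Several of our ingredients are classical. The recursion in step (a.) follows
\citet{RS95}; see \citet{Ree97} and \citet{HW17} for well-linked sets. Routing in
stages through intermediate vertices goes back to \citet{Clo53} and
\citet{VB81}, although we have not found step (b.) in this form in the
literature. Copying a value along a connected set by means of agreement
constraints is the usual encoding, as in \citet{Gro07} and \citet{Mar10}. For
further results on the complexity of \cms, see \citet{ALMP24}.

\section{Formal Background}

We use the model of \citet{BL16}, as presented by \citet{MP22}. There is a
finite set $I$ of issues, and each $v\in I$ has a finite nonempty domain $D_v$ of
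alternatives, listed in the input. An \emph{outcome} $s=(s_v)_{v\in I}$ picks one
alternative per issue. We write $[r]=\{1,\dots,r\}$. Undirected graphs are finite
and simple.

\paragraph{Voting Format.}
Voter $\ell$ declares a directed \emph{dependency graph} on $I$. Let
$N^-_\ell(v)$ be the set of in-neighbors of $v$ in this graph. For each issue $v$
she lists approved statements $\{t:r\}$, where $r\in D_v$ and $t$ assigns an
alternative to each issue of $N^-_\ell(v)$. When $N^-_\ell(v)=\emptyset$, she
simply approves a subset of $D_v$. A \emph{profile} consists of the issues, the
domains and all ballots.

\begin{definition}
The \emph{global dependency graph} of a profile is the undirected graph on $I$
that joins two issues when some voter declares an arc between them. The
\emph{extended global dependency graph} joins two issues when both belong to
$N^-_\ell(v)\cup\{v\}$ for some voter $\ell$ and issue $v$.
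\end{definition}

The two graphs are equal when all in-degrees are at most $1$.

\paragraph{Voting Rule.}
Voter $\ell$ \emph{disagrees} with outcome $s$ on issue $v$ if she has not listed
$\{t:s_v\}$, where $t$ is the restriction of $s$ to $N^-_\ell(v)$. The
\emph{cost} of $s$ is the number of pairs $(\ell,v)$ with a disagreement. For an
integer $\Delta\ge1$ and a class $\cG$ of graphs, we study the following problem.

\begin{center}
\begin{tabular}{lp{11cm}}
\toprule
\multicolumn{2}{c}{$\cms_\Delta(\cG)$}\\
\midrule
\textbf{Given:} & A profile in which all in-degrees are at most $\Delta$ and the
extended global dependency graph belongs to $\cG$.\\
\textbf{Output:} & An outcome of minimum cost.\\
\bottomrule
\end{tabular}
\end{center}

A \emph{tree decomposition} of a graph $G$ is a tree whose nodes carry subsets of
$V(G)$, called bags. Every edge must lie within a bag, and the nodes whose bags
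contain a given vertex must form a nonempty subtree. Its width is the largest bag
size minus one, and $\tw(G)$ is the least possible width. A class has
\emph{bounded treewidth} if one constant bounds $\tw(G)$ for all its members.

We use three published results. The third is needed only for the algorithm.
\begin{itemize}
\item \emph{Menger's theorem} \citep[see][]{Die17}. Let $A_1,A_2$ be vertex sets
of a graph $H$ that are not joined by $r$ vertex-disjoint paths. Then
$V(H)=U_1\cup U_2$ for some $U_1\supseteq A_1$ and $U_2\supseteq A_2$ such that
$|U_1\cap U_2|<r$ and every edge lies within $U_1$ or within $U_2$.
\item \clique, which asks whether a graph has $k$ pairwise adjacent vertices, is
W[1]-hard with parameter $k$ \citep{DF95}.
\item For fixed $w$, a tree decomposition of width at most $w$ can be found in
linear time whenever one exists \citep{Bod96}.
\end{itemize}

\section{Winner Determination}

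\subsection{Optimal Algorithms for Bounded Treewidth}

The positive direction is the familiar dynamic program for such problems
\citep[cf.][]{Fre90}. We include it for completeness.

\begin{theorem}\label{thm:easy}
If $\cG$ has bounded treewidth, then $\cms_\Delta(\cG)$ can be solved in
polynomial time for every fixed $\Delta$, with no restriction on domain sizes.
\end{theorem}

\begin{proof}
Let $w$ bound the treewidth and let $d$ be the largest domain size. Compute a
tree decomposition of width at most $w$ of the extended global dependency graph,
with bags $B_x$. The cost is a sum of $0/1$ terms, one per pair $(\ell,v)$, and
each term depends only on the issues of the clique $N^-_\ell(v)\cup\{v\}$. Every
clique lies in a bag, since pairwise intersecting subtrees of a tree share a
node. Assign each term to one such bag. The cost becomes $\sum_x c_x$, where
$c_x$ is a table indexed by the at most $d^{w+1}$ assignments to $B_x$.

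Let $x$ be a leaf with neighbor $y$. For every assignment $\alpha$ to $B_y$, add
\[
\min\{c_x(\beta):\ \beta \text{ agrees with } \alpha \text{ on } B_x\cap B_y\}
\]
to $c_y(\alpha)$, record a minimizing $\beta$, and delete $x$. The issues of
$B_x\setminus B_y$ occur in no other bag, so the minimum of the sum of the tables
is unchanged. When one node remains, pick its best entry and follow the recorded
choices backwards to get an optimal outcome. Each deletion inspects at most
$d^{2w+2}$ pairs of entries, so the total time is polynomial.
\end{proof}

\subsection{Hardness for Unbounded Treewidth}\label{sec:hard}

\begin{definition}
Let $A_1,A_2$ be disjoint vertex sets of equal size. A \emph{linkage} between
them is a family of $|A_1|$ vertex-disjoint paths, each with one end in $A_1$ and
the other in $A_2$. A vertex set is \emph{well-linked} if there is a linkage
between any two of its disjoint subsets of equal size.
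\end{definition}

Note that each vertex of $A_1\cup A_2$ is an end of exactly one path of a
linkage. We start with step (a.).

\begin{lemma}\label{lem:linked}
Let $h\ge1$. If $\tw(G)\ge 2h$, then $G$ has a well-linked set of size $h$.
\end{lemma}

\begin{proof}
Suppose it has none. We show by induction on $|U|$ that whenever
$X\subseteq U\subseteq V(G)$ and $|X|\le h$, the graph $G[U]$ has a tree
decomposition with bags of size at most $2h$, one of which contains $X$. Taking
$U=V(G)$ and $X=\emptyset$ then gives $\tw(G)<2h$.

If $|U|\le 2h$, one bag suffices. Otherwise enlarge $X$ within $U$ to size $h$.
It has disjoint subsets $A_1,A_2$ of equal size with no linkage in $G$, hence
none in $G[U]$. Menger's theorem gives $U=U_1\cup U_2$, where $S=U_1\cap U_2$ is
smaller than $A_1$ and $A_2$. Put $Y=X\cup S$, so that $|Y|\le2h$.

Since $A_2\subseteq U_2$ is larger than $S$, it has a vertex outside $U_1$. Thus
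$U_1\ne U$. Moreover $Y\cap U_1\subseteq(X\setminus A_2)\cup S$, which has fewer
than $h$ elements. By induction, $G[U_1]$ has a suitable decomposition with a bag
containing $Y\cap U_1$. By symmetry, so does $G[U_2]$, with a bag containing
$Y\cap U_2$. Attach these two bags to a new bag $Y$. Every edge of $G[U]$ is
covered. A vertex outside $Y$ occurs on one side only, and a vertex of $Y$ lies
in the attached bag of each side on which it occurs. Hence the result is a tree
decomposition as required.
\end{proof}

The next lemma is step (b.), and it takes the place of the Excluded Grid Theorem.

\begin{lemma}\label{lem:route}
Let $p\ge1$, and let $G$ have a well-linked set of size $p(p+1)$. Then there are
vertices $z_1,\dots,z_p$ and, for all $a,b\in[p]$, a walk $W_{a,b}$ from $z_a$ to
$z_b$, such that every vertex of $G$ lies on at most $2p$ of these $p^2$ walks.
\end{lemma}

\begin{proof}
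Split the set into $Z=\{z_1,\dots,z_p\}$ and $X_1,\dots,X_p$, each of size $p$.
First, take a linkage between $Z$ and $X_c$ for each $c\in[p]$. Now $p$ paths
leave each $z_a$, one to each $X_c$. Their other ends form a set $Y_a$ of size
$p$, disjoint from $Z$. Second, take a linkage between $Y_a$ and $Z$ for each
$a\in[p]$. It extends the $p$ paths leaving $z_a$ to $p$ walks, one ending at
each $z_b$. These are the walks $W_{a,b}$.

We used $2p$ linkages, and each of their paths went into exactly one walk. A
vertex lies on at most one path of each linkage, hence on at most $2p$ walks.
\end{proof}

We are ready for the reduction. It uses only ballots of in-degree at most $1$.

\begin{theorem}\label{thm:hard}
Let $\cG$ be a recursively enumerable class of unbounded treewidth. Then deciding
whether an instance of $\cms_1(\cG)$ has an outcome of cost $0$ is W[1]-hard,
with the number of issues as the parameter.
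\end{theorem}

\begin{proof}
Let $(F,k)$ be an instance of \clique, where $F$ has $n\ge2$ vertices and
$k\ge2$. List the two-element subsets of $[k]$ as $e_1,\dots,e_p$, so
$p=\binom k2$. Enumerate $\cG$, computing treewidths by brute force, until a
graph $G$ with $\tw(G)\ge2p(p+1)$ appears. By exhaustive search in $G$, find the
well-linked set of Lemma~\ref{lem:linked} and the linkages that give the vertices
$z_a$ and the walks $W_{a,b}$ of Lemma~\ref{lem:route}. This computation halts
and depends only on $k$.

\smallskip\noindent\emph{Issues.}
Let $q=\lceil n^{1/p}\rceil$, so that $n\le q^p\le2^pn$. Give the vertices of $F$
distinct \emph{names} in $[q]^p$. A pair $(i,b)\in[k]\times[p]$ will stand for
the $b$-th digit of the name of the $i$-th vertex of a clique. This digit is
stored on the set
\[
R_{i,b}=\bigcup_{a\,:\,i\in e_a}V(W_{a,b}).
\]
All walks in this union end at $z_b$, so $R_{i,b}$ is connected in $G$. It also
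contains $z_a$ whenever $i\in e_a$.

Each vertex $v$ of $G$ is an issue. Let $C_v=\{(i,b):v\in R_{i,b}\}$, and let
$D_v$ be the set of all maps $C_v\to[q]$. (If $C_v=\emptyset$, there is one such
map.) The vertex $v$ lies on at most $2p$ walks, and each walk appears in two of
the unions. Therefore
\begin{equation}\label{eq:size}
|C_v|\le4p\qquad\text{and}\qquad|D_v|\le q^{4p}\le16^p\,n^4 .
\end{equation}

\noindent\emph{Voters.}
There are two kinds of voters. Each cares about one issue and unconditionally
approves all alternatives of the others.
\begin{itemize}
\item For each edge $uv$ of $G$, oriented arbitrarily, an \emph{edge voter}
declares the single arc $(u,v)$. On issue $v$ she approves $\{\alpha:\beta\}$
exactly when $\alpha\in D_u$ and $\beta\in D_v$ agree on $C_u\cap C_v$.
\item For each $e_a=\{i,j\}$, a \emph{pair voter} declares no arcs. On issue
$z_a$ she approves $\alpha$ exactly when the words $(\alpha(i,b))_{b\in[p]}$ and
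$(\alpha(j,b))_{b\in[p]}$ are the names of two adjacent vertices of $F$. Both
words are defined, because $z_a$ lies in $R_{i,b}$ and $R_{j,b}$ for every $b$.
\end{itemize}
All in-degrees are at most $1$ and the global dependency graph is exactly $G$, so
this is an instance of $\cms_1(\cG)$. The number of issues depends only on $k$.
By \eqref{eq:size}, the profile can be written in time $f(k)\,n^{O(1)}$, with $f$
computable and an absolute constant in the exponent.

\smallskip\noindent\emph{Correctness.}
Suppose that $y_1,\dots,y_k$ form a clique of $F$. For every issue $v$ and every
$(i,b)\in C_v$, let $s_v(i,b)$ be the $b$-th digit of the name of $y_i$. This
outcome satisfies both kinds of voters, so it has cost $0$.

For the reverse direction, let $s$ have cost $0$. The edge voters ensure that
$s_u(i,b)=s_v(i,b)$ for adjacent $u,v\in R_{i,b}$. As $R_{i,b}$ is connected,
$s_v(i,b)$ has one value $\omega_i(b)$ throughout $R_{i,b}$. This defines words
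$\omega_1,\dots,\omega_k\in[q]^p$. The pair voter of $e_a=\{i,j\}$ reads
precisely $\omega_i$ and $\omega_j$, so these are the names of adjacent, and in
particular distinct, vertices. This holds for all pairs, so $F$ has a $k$-clique.
\end{proof}

\subsection{The Characterization}

The following statement covers both versions of the result of \citet{MP22}. The
case $\Delta=1$ concerns the global dependency graph (their Corollary~1), and
larger $\Delta$ concerns the extended graph (their Corollary~2).

\begin{corollary}\label{cor:main}
Let $\Delta\ge1$ be fixed and let $\cG$ be a recursively enumerable class of
graphs. Assuming FPT $\neq$ W[1], the problem $\cms_\Delta(\cG)$ can be solved in
polynomial time if and only if $\cG$ has bounded treewidth.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:easy}. For the other, every instance of
$\cms_1(\cG)$ is an instance of $\cms_\Delta(\cG)$. A polynomial algorithm would
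thus tell us whether its optimal cost is $0$. If $\cG$ had unbounded treewidth,
Theorem~\ref{thm:hard} would then give FPT $=$ W[1].
\end{proof}

\begin{remark}
Corollary~1 of \citet{MP22} carries the words ``modulo homomorphic equivalence'',
while their Corollary~2 does not. Our necessary condition implies the one with
these words. As a sufficient condition, read literally for the graphs of $\cG$,
the version with these words fails if FPT $\neq$ W[1]. Indeed, the complete
bipartite graphs $K_{r,r}$ are all homomorphically equivalent to one edge, but
they have unbounded treewidth, so Theorem~\ref{thm:hard} applies to them.
\end{remark}

\begin{remark}
If $C_u\cap C_v=\emptyset$, the voter of the edge $uv$ declares an arc but
approves everything, which the model permits. To make every dependency genuine,
add one common extra position to all the sets $C_v$. Since $q\ge2$, each issue
then has at least two alternatives, and what an edge voter approves on $v$ varies
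with the choice on $u$. Domains grow by a factor of $q$, and the proof goes
through with the extra digit set to $1$ in the forward direction.
\end{remark}

\section{Conclusions and Further Work}

For recursively enumerable classes, the hardness of \cms\ on unbounded treewidth
follows from Menger's theorem and a count of linkages. Little in the reduction is
specific to voting. Read the edge voters as binary constraints and the pair
voters as restrictions on domains. The proof then gives the theorem of
\citet{GSS01} that binary \csp, parameterized by the number of variables, is
W[1]-hard on every recursively enumerable class of primal graphs of unbounded
treewidth.

Our argument spends treewidth $\Theta(k^4)$ on a $k$-clique. It therefore does
not recover the separate ETH-based bound on the exponent that \citet{MP22}
deduce from \citet{Mar10}. It would be interesting to know whether an equally
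short routing argument can do so, and whether Lemma~\ref{lem:route} has an analog
for hypergraphs that would shorten the proof of \citet{Lan26}.

\begin{thebibliography}{99}\small

\bibitem[Amanatidis et~al.(2024)]{ALMP24}
Amanatidis, G., Lampis, M., Markakis, E., \& Papasotiropoulos, G. (2024).
On the tractability landscape of the Conditional Minisum approval voting rule.
arXiv:2412.09005.

\bibitem[Barrot and Lang(2016)]{BL16}
Barrot, N., \& Lang, J. (2016). Conditional and sequential approval voting on
combinatorial domains. In \emph{Proc.\ IJCAI}, 88--94.

\bibitem[Bodlaender(1996)]{Bod96}
Bodlaender, H.~L. (1996). A linear-time algorithm for finding
tree-decompositions of small treewidth. \emph{SIAM J.\ Comput.}, 25(6).

\bibitem[Clos(1953)]{Clo53}
Clos, C. (1953). A study of non-blocking switching networks.
\emph{Bell System Technical Journal}, 32(2).

\bibitem[Curticapean et~al.(2024)]{CDNW24}
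Curticapean, R., D\"oring, S., Neuen, D., \& Wang, J. (2024). Can you link up
with treewidth? arXiv:2410.02606.

\bibitem[Diestel(2017)]{Die17}
Diestel, R. (2017). \emph{Graph Theory} (5th ed.). Springer.

\bibitem[Downey and Fellows(1995)]{DF95}
Downey, R.~G., \& Fellows, M.~R. (1995). Fixed-parameter tractability and
completeness II: On completeness for W[1]. \emph{Theoret.\ Comput.\ Sci.}, 141.

\bibitem[Freuder(1990)]{Fre90}
Freuder, E.~C. (1990). Complexity of $k$-tree structured constraint satisfaction
problems. In \emph{Proc.\ AAAI}.

\bibitem[Grohe(2007)]{Gro07}
Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction
problems seen from the other side. \emph{J.\ ACM}, 54(1).

\bibitem[Grohe et~al.(2001)]{GSS01}
Grohe, M., Schwentick, T., \& Segoufin, L. (2001). When is the evaluation of
conjunctive queries tractable? In \emph{Proc.\ STOC}.

\bibitem[Harvey and Wood(2017)]{HW17}
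Harvey, D.~J., \& Wood, D.~R. (2017). Parameters tied to treewidth.
\emph{J.\ Graph Theory}, 84(4).

\bibitem[Lanzinger(2026)]{Lan26}
Lanzinger, M. (2026). FPT iff PTIME for homomorphism problems on
sparse-incidence and bounded-independence patterns. arXiv:2609.21840.

\bibitem[Markakis and Papasotiropoulos(2022)]{MP22}
Markakis, E., \& Papasotiropoulos, G. (2022). On the complexity of winner
determination and strategic control in conditional approval voting.
arXiv:2202.01660.

\bibitem[Marx(2010)]{Mar10}
Marx, D. (2010). Can you beat treewidth? \emph{Theory of Computing}, 6, 85--112.

\bibitem[Marx(2013)]{Mar13}
Marx, D. (2013). Tractable hypergraph properties for constraint satisfaction and
conjunctive queries. \emph{J.\ ACM}, 60(6).

\bibitem[Reed(1997)]{Ree97}
Reed, B.~A. (1997). Tree width and tangles: A new connectivity measure and some
applications. In \emph{Surveys in Combinatorics}, 87--162. Cambridge University
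Press.

\bibitem[Reed and Wood(2012)]{RW12}
Reed, B.~A., \& Wood, D.~R. (2012). Polynomial treewidth forces a large
grid-like-minor. \emph{European J.\ Combin.}, 33(3). arXiv:0809.0724.

\bibitem[Robertson and Seymour(1986)]{RS86}
Robertson, N., \& Seymour, P.~D. (1986). Graph minors. V. Excluding a planar
graph. \emph{J.\ Combin.\ Theory Ser.\ B}, 41(1), 92--114.

\bibitem[Robertson and Seymour(1995)]{RS95}
Robertson, N., \& Seymour, P.~D. (1995). Graph minors. XIII. The disjoint paths
problem. \emph{J.\ Combin.\ Theory Ser.\ B}, 63(1).

\bibitem[Valiant and Brebner(1981)]{VB81}
Valiant, L.~G., \& Brebner, G.~J. (1981). Universal schemes for parallel
communication. In \emph{Proc.\ STOC}.

\end{thebibliography}

\end{document}
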